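# Adaptive community detection below the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of two hidden communities from noisy pairwise queries, when each node takes part in at most $k$ queries. If each answer has correlation $\theta$ with the truth, a design fixed in advance cannot beat random guessing below the Kesten–Stigum threshold $(k-1)\theta^2=1$. We prove that for adaptive designs the threshold is exactly $(k-1)\theta=1$, and we determine it for every finite answer channel with full support. Two rounds of queries and a spectral algorithm attain it. We also measure the gain: from $k\asymp1/\theta$ until logarithmically close to the Kesten–Stigum budget, the optimal overlap is $\exp(-\widetilde\Theta(\theta^{-2}))$. The upper bound rests on a new dimension-free inequality for matrix martingales with adaptively sampled entries.

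## 1 Introduction

Many clustering tasks rely on unreliable answers to the question of whether two items belong together. When the pairs are drawn at random, two balanced communities can be partially recovered exactly above the Kesten–Stigum threshold. This was predicted by Decelle et al. (2011) and proved by Mossel et al. (2015, 2018) and Massoulié (2014); see Saade et al. (2015) for signed answers. A better choice of pairs does not remove the barrier if it is made in advance. The percolation bounds of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) exclude recovery on every graph of maximum degree $k$ when $(k-1)\theta^2<1$.

A second line of work lets each query depend on earlier answers. Adaptivity lowers the budget needed for accurate clustering (Yun and Proutière, 2014) and can improve the limits of exact recovery (Basu et al., 2026); see also Mazumdar and Saha (2017). These works constrain the total number of queries. Under such a constraint, beating random guessing is easy, since the whole budget can be spent on a small fraction of the nodes. The adaptive counterpart of the Kesten–Stigum problem therefore needs a budget per node. To our knowledge, its threshold has not been determined.

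We determine it in Theorem 4: it is the uniqueness threshold of the Ising model on the $k$-regular tree. The necessary budget thus drops from about $\theta^{-2}$ to about $\theta^{-1}$. Theorem 5 shows that the overlap gained in this way is exponentially small, and identifies the exponent up to logarithms. Its proof must handle query graphs that depend arbitrarily on the noise, which is the purpose of Theorem 1.

## 2 The query model and its posterior

The labels $x\in\{\pm1\}^n$ are uniform. At step $s$, a possibly randomized learner uses the past answers to choose a new pair $\{a_s,b_s\}$ of distinct nodes. It receives an independent answer $y_s$, with law $Q_+$ if $x_{a_s}=x_{b_s}$ and law $Q_-$ otherwise. No pair is queried twice, and no node belongs to more than $k$ queries. The learner outputs $\hat x\in\{\pm1\}^n$, and we set
$$\mathrm{Adv}_n(k)=\sup_{\text{learners}}\frac1n\,\mathbb E|\langle\hat x,x\rangle| .$$
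*Weak recovery* means $\liminf_n\mathrm{Adv}_n(k)>0$, with $k$ and $Q_\pm$ fixed.

We assume that $Q_+\ne Q_-$ and that both have full support on a finite alphabet. Define
$$\theta_y=\frac{Q_+(y)-Q_-(y)}{Q_+(y)+Q_-(y)},\qquad \theta_*=\max_y|\theta_y|\in(0,1).$$
The *symmetric channel* with bias $\theta$ returns $x_ax_b$ with probability $(1+\theta)/2$ and $-x_ax_b$ otherwise. It has $\theta_*=\theta$.

Given the past, the choice of a pair does not depend on $x$. The posterior is therefore the Ising model
$$\mathbb P(x=\sigma\mid\text{transcript})\ \propto\ \prod_s\big(1+\theta_{y_s}\sigma_{a_s}\sigma_{b_s}\big).\tag{1}$$

## 3 A deviation inequality for adaptively sampled matrices

### 3.1 Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants.

Let $\mathcal F_s=\mathcal F_{s-1}\vee\sigma(\xi_s)$ for $1\le s\le T$, with $\mathcal F_0$ arbitrary. Given $\mathcal F_{s-1}$, the variable $\xi_s$ is centered and takes two values in $[-2,2]$, each with probability at least $1/4$. Each step either is idle or selects a pair $\{a_s,b_s\}$, in an $\mathcal F_{s-1}$-measurable way. Pairs are not repeated, and each node is selected at most $k$ times. Omitting idle steps, we put
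$$N=\sum_s\xi_s\,(e_{a_s}e_{b_s}^\top+e_{b_s}e_{a_s}^\top).$$

### 3.2 Known bounds

For fixed pairs and independent entries, $\mathbb E\|N\|\lesssim\sqrt k+\sqrt{\log n}$ (Bandeira and van Handel, 2016). For adaptive pairs, the matrix Freedman inequality (Tropp, 2011) gives the product $\sqrt{k\log n}$. Neither is useful here when $k$ is fixed and $n\to\infty$. For independent entries, the usual remedy is to discard a few nodes (Feige and Ofek, 2005; Le et al., 2017).

### 3.3 A dimension-free bound

The next result gives such a remedy under adaptivity. It keeps the additive form of the independent case, up to logarithms.

**Theorem 1.** *For $h\ge3$, let $t=C\big(\sqrt k\,\log^{5/2}h+\sqrt h\,\log^5h\big)$. There is a random diagonal matrix $\Lambda\succeq0$ such that*
$$\pm N\preceq tI+\Lambda\qquad\text{and}\qquad\mathbb E\operatorname{tr}\Lambda\le2tne^{-h}.$$

Deleting the nodes with $\Lambda_{aa}>t$ leaves a matrix of norm at most $2t$, and their expected fraction is at most $2e^{-h}$. The choice $h=3\log n$ gives $\|N\|\lesssim(\sqrt k+\sqrt{\log n})(\log\log n)^5$ with high probability. The proof is in Section 7.1.

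## 4 The procedure

The procedure first looks for small blocks whose answers happen to be unanimous. The posterior on such a block is ordered, so the block behaves like a single node that can be compared reliably with others. Ordered gadgets with spare degree come from the hardness reductions of Sly (2010). Here they are obtained by selection.

A *gadget* consists of a graph $H$ on $M$ nodes, an answer $y^\circ$, and a set $K$ of *core* nodes. A copy of $H$ is *accepted* if all its edges return $y^\circ$. Let $\pi>0$ be the probability of acceptance. The *phase* of a copy is the sign of $S=\sum_{v\in K}x_v$, with ties broken arbitrarily. The gadget has *quality* $(\mu,\varepsilon)$ if, conditionally on acceptance:

1. $|S|\ge\mu|K|$ with probability at least $1-\varepsilon$;
2. each copy can be compared with up to eight others within the budget $k$, and each comparison returns the product of the two phases with probability at least $1-\varepsilon$.

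**First round.** Split the nodes into $\lfloor n/M\rfloor$ blocks and query $H$ on each. Keep $R$ accepted blocks, where $R$ is the largest available perfect square.

**Second round.** Identify these blocks with the vertices of the Margulis–Gabber–Galil graph. This 8-regular multigraph has second eigenvalue at most $5\sqrt2$ (Hoory et al., 2006, Section 8). Compare adjacent blocks.

**Estimation.** Sign the adjacency matrix with the outcomes. Loops get the sign $+1$, and parallel edges share one outcome. Compute a top eigenvector, and give each core node the sign of its block's coordinate. Label all other nodes at random.

**Proposition 2.** *There is an absolute $c_0>0$ such that, for a gadget of quality $(\mu,c_0\mu^2)$, the procedure satisfies $\liminf_n\frac1n\mathbb E|\langle\hat x,x\rangle|\ge\pi\mu|K|/(2M)$.*

**Proposition 3.** *(a) If $(k-1)\theta_*>1$, a gadget of quality $(\mu,c_0\mu^2)$ exists for some $\mu>0$.*

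*(b) For the symmetric channel and $k\ge C/\theta$, one exists with $\mu=1/2$, $|K|=M$ and $\pi\ge e^{-C/\theta^2}$.*

## 5 A sharp threshold and the optimal overlap

**Theorem 4.** *If $(k-1)\theta_*\le1$, then $\mathrm{Adv}_n(k)\to0$. If $(k-1)\theta_*>1$, then weak recovery is achieved with two rounds of queries, in time polynomial in $n$.*

The threshold depends only on the most informative answer, however rare it is. Consider a stochastic block model with fixed edge probabilities $2q$ and $q$, where $q\le1/4$. Then $\theta_*=1/3$, so five queries per node suffice and four do not, for every such $q$.

**Theorem 5.** *Consider the symmetric channel with $\theta\le1/2$. If $k\ge C/\theta$, then $\liminf_n\mathrm{Adv}_n(k)\ge e^{-C/\theta^2}$. Conversely, for all $k$ and $n$,*
$$\mathrm{Adv}_n(k)\le5e^{-h/2}+\sqrt{2/n},\qquad h=\min\Big\{\exp\big(c\,(k\theta^2)^{-1/5}\big),\ \frac{c}{\theta^2\log^{10}(2/\theta)}\Big\}.$$

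The second term attains the minimum when $k\le c'\theta^{-2}\log^{-5}(2/\theta)$. In that range the two exponents agree up to logarithms. For $k=\lfloor\theta^{-\gamma}\rfloor$, letting $n\to\infty$ and then $\theta\to0$, the optimal overlap is
$$0\quad\text{if }0<\gamma\le1,\qquad\exp\big(-\theta^{-2+o(1)}\big)\quad\text{if }1<\gamma<2 .$$
For $k\ge C\theta^{-2}$, a non-adaptive design already gives constant overlap (Chin et al., 2015). The additive form of Theorem 1 matters here: a bound of order $\sqrt{kh}$ would only yield $\exp(-c/(k\theta^2))$.

## 6 Conclusion

Under a per-node budget, one round of feedback moves the weak recovery threshold from the Kesten–Stigum point to the uniqueness point, and further feedback does not move it again. We have not determined the logarithmic factors in Theorem 5. Nor have we shown that the overlap vanishes as $\theta\to0$ with $k\theta^2<1$ fixed. In that regime our bound is doubly exponentially small in a power of $1/(k\theta^2)$.

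## 7 Proofs

We first prove the matrix inequality, then the two propositions, and finally the two theorems of Section 5.

### 7.1 Proof of Theorem 1

We follow the conditional expectations of an extremal test matrix, as in the duality between martingale type and cotype (Pisier, 1975). Put $\rho=e^{-h}$. We claim that
$$|\mathbb E\operatorname{tr}(NX_T)|\le t\,\mathbb E\operatorname{tr}X_T\tag{2}$$
for every $\mathcal F_T$-measurable $X_T\succeq\rho I$ with diagonal entries at most 2.

This suffices. By semidefinite duality,
$$\min\{\operatorname{tr}\Lambda_+:\ \Lambda_+\succeq0\text{ diagonal},\ N\preceq tI+\Lambda_+\}=\max\{\operatorname{tr}((N-tI)X):\ X\succeq0,\ X_{aa}\le1\}.$$
Apply (2) to a maximizer plus $\rho I$. Since $\operatorname{tr}N=0$, we get $\mathbb E\operatorname{tr}\Lambda_+\le t\rho n$. Treat $-N$ in the same way and add the two diagonal matrices.

To prove (2), set
$$X_s=\mathbb E[X_T\mid\mathcal F_s],\quad\Delta_s=X_s-X_{s-1},\quad p_a(s)=(X_s)_{aa},\quad m_a=\mathbb Ep_a(T),\quad m=\sum_am_a .$$
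Both values of $\xi_s$ have probability at least $1/4$, so $X_s\preceq4X_{s-1}$. Since the pairs are predictable,
$$|\mathbb E\operatorname{tr}(NX_T)|=2\Big|\mathbb E\sum_s\xi_s(\Delta_s)_{a_sb_s}\Big|\le4\,\mathbb E\sum_s|(\Delta_s)_{a_sb_s}|.\tag{3}$$

Let $J=\lceil2\log_2h\rceil$ and $A=2^J$. Let $\mathcal K$ be the set of powers of two in $[\rho/2,2A]$, so that $|\mathcal K|\lesssim h$. For a node $a$ and $\alpha>0$, define
$$\begin{aligned}
\ell_s&=\max_{\kappa\in\mathcal K}\sqrt\kappa\,\big\|(X_{s-1}+\kappa I)^{-1/2}\Delta_s(X_{s-1}+\kappa I)^{-1/2}\big\|_F,\\
w_s^{a,\alpha}&=(X_s+\alpha p_a(s)I)^{-1}X_se_a,\\
q_s^{a,\alpha}&=\big|(X_s+\alpha p_a(s)I)^{1/2}(w_s^{a,\alpha}-w_{s-1}^{a,\alpha})\big|^2 .
\end{aligned}$$
The vector $w^{a,\alpha}_s$ solves a ridge regression. It is unchanged when $X_s$ is multiplied by a scalar, which is why no factor $h$ appears in (iii) below.

**Lemma 6.** *For all $a$ and $\alpha$:*

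*(i)* $\ \mathbb E\sum_s\big(p_{a_s}(s-1)+p_{b_s}(s-1)\big)\le km$.

*(ii)* $\ \mathbb E\sum_s\ell_s^2\lesssim hm$.

*(iii)* $\ \mathbb E\sum_sq_s^{a,\alpha}\le(1\wedge\alpha)m_a$.

*(iv)* $\ \mathbb E\s1um\,\alpha\,p_a(s-1)\,w_{s-1}^{a,\alpha}(b)^2\lesssim(1\wedge\alpha)m_a(J^2+k/A)$, *where the sum is over all $(s,b)$ with $\{a_s,b_s\}=\{a,b\}$.*

*Proof.* (i) By predictability, we may replace $p_a(s-1)$ with $p_a(T)$ inside the expectation. Each node then appears at most $k$ times.

(ii) We use the log-determinant potential, as in Christiano (2014). Fix $\kappa$ and let $Y_s$ be the matrix inside the Frobenius norm. It is conditionally centered, and its eigenvalues lie in $(-1,3]$. On that interval $\log(1+z)\le z-z^2/8$. Hence $\log\det(I+X_s/\kappa)$ decreases in expectation by at least $\mathbb E\|Y_s\|_F^2/8$ at step $s$. It is nonnegative and starts below $\operatorname{tr}X_0/\kappa$. Thus $\kappa\,\mathbb E\sum_s\|Y_s\|_F^2\le8m$. Sum over $\kappa\in\mathcal K$.

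(iii) Drop the superscripts. The vector $w_s$ minimizes
$$O_s(w)=(e_a-w)^\top X_s(e_a-w)+\alpha p_a(s)|w|^2 .$$
Testing $w=0$ and $w=e_a$ shows that the minimum $V_s$ lies in $[0,(1\wedge\alpha)p_a(s)]$. For fixed $w$, the process $O_s(w)$ is a martingale. So, for stopping times $\tau\le\tau'\le T$,
$$\mathbb E(V_\tau-V_{\tau'})=\mathbb E\big(O_{\tau'}(w_\tau)-V_{\tau'}\big)=\mathbb E\big|(X_{\tau'}+\alpha p_a(\tau')I)^{1/2}(w_{\tau'}-w_\tau)\big|^2.\tag{4}$$
Telescoping gives (iii).

(iv) We chain over jump sizes, in the manner of Rademacher–Menshov. Let $\mathbb E^a$ be expectation under the measure with density $p_a(T)/m_a$. Put $z_s=(\alpha/(1\wedge\alpha))^{1/2}w_s$. The bound on $V_s$ gives $|z_s|\le1$. By (4), every increasing sequence of stopping times satisfies
$$\mathbb E^a\sum_i|z_{\tau_{i+1}}-z_{\tau_i}|^2\le1 .$$

For $1\le j\le J$, start a process $z^j$ at $z_0$. Reset it to $z_s$ whenever its distance to $z_s$ exceeds $2^{-j}$, and keep it constant otherwise. Its number of resets has $\mathbb E^a$-expectation at most $4^j$. Let $z^0\equiv0$.

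The difference $z^j-z^{j-1}$ has norm at most $3\cdot2^{-j}$. In expectation it has at most $2\cdot4^j$ intervals of constancy. The partners $b$ of $a$ are distinct, so on each such interval the squares of the selected coordinates sum to at most $9\cdot4^{-j}$. The remainder $z-z^J$ contributes at most $k4^{-J}$ in total. Minkowski's inequality gives
$$\Big(\mathbb E^a\sum_{(s,b)}z_{s-1}(b)^2\Big)^{1/2}\le\sqrt{18}\,J+\sqrt k\,2^{-J}.$$
Each summand is $\mathcal F_{s-1}$-measurable, so the left side of (iv) equals $(1\wedge\alpha)m_a\,\mathbb E^a\sum z_{s-1}(b)^2$. ∎

We now aggregate over $\alpha$ with the measure $d\nu=\min(1,\sqrt{A/\alpha})\,d\alpha/\alpha$:
$$D_a(s)=\int\sqrt{q_s^{a,\alpha}}\,d\nu,\qquad W_{ab}(s)=\int\sqrt{\alpha p_a(s-1)}\,\big|w_{s-1}^{a,\alpha}(b)\big|\,d\nu .$$
We have $\int\sqrt{1\wedge\alpha}\,d\nu\lesssim J$. Minkowski's integral inequality, together with (iii) and (iv), gives
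$$\mathbb E\sum_s\sum_aD_a(s)^2\lesssim J^2m,\qquad\mathbb E\sum_s\big(W_{a_sb_s}(s)^2+W_{b_sa_s}(s)^2\big)\lesssim J^2(J^2+k/A)\,m.\tag{5}$$

The next lemma is deterministic. Fix $s$, write $X=X_{s-1}$ and $p_a=p_a(s-1)$, and drop the index $s$ elsewhere.

**Lemma 7.** *For $a\ne b$,*
$$|\Delta_{ab}|\lesssim J^{3/2}\big(\sqrt{p_b}\,D_a+\sqrt{p_a}\,D_b\big)+J^3\ell\,(W_{ab}+W_{ba})+\ell\sqrt{(p_a+p_b)/A}.$$

*Proof.* Write $|v|_\kappa^2=v^\top(X+\kappa I)v$. Set $u=\Delta_{aa}/p_a$ and $\Delta^a=\Delta-uX$. The definition of $\ell$ gives
$$|v^\top\Delta v'|\le\ell\,\kappa^{-1/2}|v|_\kappa|v'|_\kappa\quad(\kappa\in\mathcal K),\qquad|u|\lesssim\ell/\sqrt{p_a}.\tag{6}$$
The second bound follows from the first with $v=v'=e_a$ and $\kappa\in(p_a/2,p_a]$.

*Step 1: ridge residuals.* Let $r^\alpha=e_a-w_{s-1}^{a,\alpha}=\alpha p_a(X+\alpha p_aI)^{-1}e_a$. Then $Xr^\alpha=\alpha p_aw_{s-1}^{a,\alpha}$. Since $p_a(s)=(1+u)p_a$,
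$$(X_s+\alpha p_a(s)I)(w_s^{a,\alpha}-w_{s-1}^{a,\alpha})=X_sr^\alpha-(1+u)Xr^\alpha=\Delta^ar^\alpha .$$
Using $X_s+\alpha p_a(s)I\preceq4(X+\alpha p_aI)$, we obtain for every $v$
$$|v^\top\Delta^ar^\alpha|\le2|v|_{\alpha p_a}\sqrt{q^{a,\alpha}}.\tag{7}$$

*Step 2: spectral filters.* Call a function $g$ *admissible* if
$$g(\zeta)=\int_0^\infty\omega(\eta)\frac{\eta}{\eta+\zeta}\frac{d\eta}\eta\quad(\zeta>0),\qquad\text{with }|\omega(\eta)|\lesssim\min(\eta,1/\eta).$$
In that case $g(X/\kappa)e_a=\int\omega(\eta)\,r^{\kappa\eta/p_a}\,d\eta/\eta$. Let $\Omega(\eta)=\min(\eta,1/\eta)^{1/2}$. Define $D^\kappa$ and $W^\kappa$ like $D_a$ and $W_{ab}$, with $d\nu$ replaced by $\Omega(\alpha p_a/\kappa)\,d\alpha/\alpha$. Then
$$|v^\top\Delta^ag(X/\kappa)e_a|\lesssim|v|_\kappa D^\kappa,\qquad\big|(Xg(X/\kappa)e_a)_b\big|\lesssim\sqrt\kappa\,W^\kappa.\tag{8}$$
The first bound uses (7) and $|v|_{\kappa\eta}\le\sqrt{1\vee\eta}\,|v|_\kappa$. The second uses $Xr^\alpha=\alpha p_aw_{s-1}^{a,\alpha}$.

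Our basic filter is $\varphi(\zeta)=(1-e^{-\zeta^{-1/3}})^3$. On the plane cut along $(-\infty,0]$, including both sides of the cut, $\operatorname{Re}\zeta^{-1/3}\ge|\zeta|^{-1/3}/2$. Hence
$$|\varphi(\zeta)|\lesssim1\wedge|\zeta|^{-1},\qquad|1-\varphi(\zeta)|\lesssim e^{-|\zeta|^{-1/3}/2}.$$
Let $g$ be a fixed real polynomial in $\varphi(\zeta)$ and $\varphi(2\zeta)$ without constant term. Cauchy's formula on a keyhole contour gives the representation above with $\omega(\eta)=-\pi^{-1}\operatorname{Im}g(-\eta+i0)$. The two bounds on $\varphi$ show that $g$ is admissible.

*Step 3: decomposition over scales.* Let $\kappa_0$ be the power of two in $((p_a\wedge p_b)/2,\ p_a\wedge p_b]$. For $0\le j\le J$, set $\kappa_j=2^j\kappa_0\in\mathcal K$ and $F_j=\varphi(X/\kappa_j)$. With $F_{-1}=0$, put
$$B_j=F_j-F_{j-1},\qquad G_j=(F_j+F_{j-1})/2 .$$
Also put $\kappa_{J+1}=\kappa_J$, $B_{J+1}=I-F_J$ and $G_{J+1}=F_J$. Telescoping $F_j\Delta F_j$ gives
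$$\Delta=\sum_{j=0}^{J+1}\big(B_j\Delta G_j+G_j\Delta B_j\big)+B_{J+1}\Delta B_{J+1}.\tag{9}$$

As functions of $\zeta=X/\kappa_j$, both $G_j$ and $B_jG_j$ are admissible. For $j\ge1$, the squares of $B_j$ and $B_jG_j$ are $\lesssim e^{-\zeta^{-1/3}}$ on $\zeta>0$. In particular $(1+\zeta)B_j(\zeta)^2\lesssim\zeta$, so
$$|B_je_b|_{\kappa_j}^2\lesssim p_b.\tag{10}$$
This also holds for $j=0$, because $\kappa_0\le p_b$. The same bound holds with $a$ in place of $b$. By (6), the last term of (9) has $(b,a)$ entry
$$\lesssim\ell\sqrt{p_ap_b/\kappa_J}\lesssim\ell\sqrt{(p_a+p_b)/A}.$$

*Step 4: one scale.* Fix $j$ and write $\kappa=\kappa_j$, $d=B_jG_je_a$ and $E=d^\top Xd$. Then
$$e_b^\top B_j\Delta G_je_a=(B_je_b)^\top\Delta^aG_je_a+u\,(Xd)_b .$$
By (8) and (10), the first term is $\lesssim\sqrt{p_b}\,D^\kappa$. For the second, Cauchy–Schwarz and (8) give two bounds:
$$|(Xd)_b|\le\sqrt{p_bE},\qquad|(Xd)_b|\lesssim\sqrt\kappa\,W^\kappa.\tag{11}$$

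If $j=0$, then $\kappa\le p_a$, so (6) and (11) give $|u(Xd)_b|\lesssim\ell W^\kappa$.

If $j\ge1$ and $E<A^{-2}p_a$, then (6) and (11) give $|u(Xd)_b|\lesssim\ell\sqrt{p_b}/A$.

Suppose finally that $j\ge1$ and $E\ge A^{-2}p_a$. Let $g$ be the scalar function defining $B_jG_j$. For $\zeta\le(3J)^{-3}$ we have $g(\zeta)^2\lesssim\zeta e^{-3J/2}\le\zeta A^{-2}$. Thus, for all $\zeta>0$,
$$(1+\zeta)g(\zeta)^2\lesssim J^3\zeta g(\zeta)^2+A^{-2}\zeta .$$
This gives $|d|_\kappa^2\lesssim J^3E+A^{-2}p_a\lesssim J^3E$. Since $uE=d^\top\Delta d-d^\top\Delta^ad$, the bounds (6) and (8) yield
$$|u|\lesssim J^3\ell/\sqrt\kappa+J^{3/2}D^\kappa/\sqrt E .$$
By (11), $|u(Xd)_b|\lesssim J^3\ell W^\kappa+J^{3/2}\sqrt{p_b}\,D^\kappa$.

*Step 5: summation.* The $\kappa_j$ are dyadic and at most $Ap_a$. Therefore $\sum_j\Omega(\alpha p_a/\kappa_j)\lesssim\min(1,\sqrt{A/\alpha})$, which gives $\sum_jD^{\kappa_j}\lesssim D_a$ and $\sum_jW^{\kappa_j}\lesssim W_{ab}$. Also $J/A\lesssim A^{-1/2}$. The terms $G_j\Delta B_j$ in (9) are handled by exchanging $a$ and $b$. ∎

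Insert Lemma 7 in (3) and apply Cauchy–Schwarz, using (5) and Lemma 6(i)–(ii):
$$|\mathbb E\operatorname{tr}(NX_T)|\lesssim m\Big(J^{5/2}\sqrt k+J^4\big(J+\sqrt{k/A}\big)\sqrt h+\sqrt{kh/A}\Big).$$
Since $A\ge h^2$ and $J\lesssim\log h$, this proves (2) and the theorem. ∎

### 7.2 Proof of Proposition 2

Condition on the first round. By (1), the retained blocks are independent copies of the accepted gadget. Let $f\in\{\pm1\}^R$ be their phases. Let $\Gamma$ be the adjacency matrix of the expander and $\widetilde\Gamma$ its signed version. Let $\delta$ be the fraction of the total weight $8R$ of $\Gamma$ that lies on wrong comparisons. Then $\mathbb E\delta\le\varepsilon:=c_0\mu^2$.

The spectral gap has the following consequence. If $|z|^2=R$ and $z^\top\Gamma z\ge8R(1-\eta)$, then $z$ is within squared distance $9\eta R$ of a constant vector.

Let $v$ be a top eigenvector of $\widetilde\Gamma$ with $|v|^2=R$, and let $\hat f$ be its sign vector. We have
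$$v^\top\widetilde\Gamma v\ge f^\top\widetilde\Gamma f=8R(1-2\delta).$$
The vector $(|v_i|)_i$ therefore satisfies the condition above with $\eta=2\delta$. It is nonnegative and has squared norm $R$, so it is within squared distance $C\delta R$ of the all-ones vector. Equivalently, $|v-\hat f|^2\le C\delta R$. Hence $\hat f^\top\widetilde\Gamma\hat f\ge8R(1-C\sqrt\delta)$.

Now take $z_i=\hat f_if_i$. Then $z^\top\Gamma z\ge\hat f^\top\widetilde\Gamma\hat f-16\delta R$. A second use of the spectral gap shows that $\hat f$ agrees with $f$ or with $-f$ outside $C\sqrt\delta R$ blocks.

In expectation, at most $\varepsilon R$ blocks have $|S_i|<\mu|K|$. For small enough $c_0$, it follows that
$$\mathbb E\Big|\sum_i\hat f_iS_i\Big|\ge|K|R\,(\mu-C\sqrt\varepsilon)\ge\mu|K|R/2 .$$
By Jensen's inequality, the random labels outside the cores cannot lower this expectation. Finally, $\mathbb ER/n\to\pi/M$. ∎

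### 7.3 Proof of Proposition 3

**(a)** Choose $y^\circ$ with $|\theta_{y^\circ}|=\theta_*$, and let $\beta=\operatorname{artanh}\theta_*$. We use the following theorem of Montanari et al. (2012). If $(k-1)\tanh\beta>1$, the zero-field ferromagnetic Ising model on $k$-regular graphs of growing girth converges locally in probability to $(\nu_++\nu_-)/2$. Here $\nu_\pm$ are the plus and minus states of the $k$-regular tree.

On a ball of that tree, $\nu_\pm$ is the Ising model with field $\pm z_*$ at each leaf. The number $z_*$ is the positive solution of $z=(k-1)\operatorname{artanh}(\theta_*\tanh z)$. Put $\mu_*=\tanh z_*$, $\mu=\mu_*/2$ and $\varepsilon=c_0\mu^2$.

Fix an integer $r$ and a radius at which the ball has at least $8r$ leaves. Take a bipartite $k$-regular graph of large girth, and a ball in it on which the law is close to the mixture. Choose $8r$ leaves of this ball as the core, and delete the edges joining them to their parents. The resulting graph is $H$. Each core node has one spare query.

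The deletion multiplies the law by a function of the spins in the ball. This function is invariant under a global flip, and it is bounded above and below in terms of $r$ and $\beta$ only. It keeps the weights of the mixture equal and, within each state, decouples the chosen leaves. As the girth grows, the core spins therefore converge in law to the following: draw a uniform sign $f$, then draw independent spins of mean $f\mu_*$.

By (1), this describes the core of an accepted block when $\theta_{y^\circ}>0$. When $\theta_{y^\circ}<0$, flip all spins on the side of the bipartition that does not contain the core. The law of the core is the same.

Since $Q_+$ and $Q_-$ are linearly independent, some function $\psi$ has mean $\pm1$ under $Q_\pm$. Split the core into eight groups of size $r$. To compare two blocks, match an unused group of each, query the $r$ pairs, and return the sign of $\sum\psi(y)$. In the limiting law, given the signs $f,f'$, the summands are independent with mean $ff'\mu_*^2$.

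By the law of large numbers, both requirements of Section 4 hold in the limiting law with error $\varepsilon/2$ once $r$ is large. Fixing such an $r$ and then a large enough girth proves (a).

**(b)** Let $H$ be the complete graph on $M=\lceil L/\theta\rceil$ nodes, where $L\ge5$ is an absolute constant. All nodes are in the core, and $y^\circ=+1$. Considering only the case where all labels are $+1$ gives $\pi\ge2^{-M}2^{-M(M-1)/2}\ge2^{-M^2}$.

After acceptance, the posterior is proportional to $e^{\beta S^2/2}$ with $\beta=\operatorname{artanh}\theta\ge\theta$. Hence
$$\mathbb P(|S|<M/2)\le2^Me^{-3\beta M^2/8}\le e^{-L}.$$
To compare two blocks, query all $M^2$ pairs between them and take the majority. Given the labels, the sum of the answers has mean $\theta SS'$. By Hoeffding's inequality, the error probability is at most $2e^{-L}+e^{-L^2/32}$. This is below $c_0/4$ for large $L$. Each node uses at most $9M\le18L/\theta$ queries. ∎

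### 7.4 Proof of Theorem 4

Achievability follows from Propositions 2 and 3(a).

For the converse, assume $(k-1)\theta_*\le1$. We show that correlations decay for every transcript, using the recursion of Weitz (2006). Consider an Ising model of maximum degree $k$, with arbitrary fields and couplings satisfying $|\tanh\beta_e|\le\theta_*$. Pin the spin at a node $j$. Let $v\ne j$ have field $g_v$ and neighbors $u_1,u_2,\dots$, with couplings $\beta_1,\beta_2,\dots$.

Switching the spin of $v$ one edge at a time shows that its half log-odds equal
$$g_v+\sum_i\operatorname{artanh}(\tanh\beta_i\,\tanh z_i).$$
Here $z_i$ is the half log-odds of $u_i$ after deleting $v$ and adding the field $\beta_l$ at $u_l$ for $l<i$ and $-\beta_l$ at $u_l$ for $l>i$.

Let $F(z)=\operatorname{artanh}(\theta_*\tanh z)$. Its derivative is even, decreases in $|z|$, and dominates in absolute value the derivative of each summand. So a change of $2\delta$ in $z_i$ changes the $i$th summand by at most $2F(\delta)$.

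Let $2\delta_r$ be the largest possible effect of the pinned value on the half log-odds of a node that has degree at most $k-1$ and distance at least $r$ from $j$. Then $\delta_r\le(k-1)F(\delta_{r-1})$, with $\delta_0\le\infty$ and $F(\infty)<\infty$. Since $(k-1)F(z)<z$ for all $z>0$, we have $\delta_r\to0$.

Under (1), nodes at distance at least $r$ thus have correlation at most $kF(\delta_{r-1})$ in absolute value. For every learner and every $r\ge1$,
$$\mathbb E\big[\langle\hat x,x\rangle^2\mid\text{transcript}\big]\le n\,rk^r+n^2kF(\delta_{r-1}).$$
Divide by $n^2$, then let $n\to\infty$ and $r\to\infty$. ∎

### 7.5 Proof of Theorem 5

The lower bound follows from Propositions 2 and 3(b).

The upper bound is trivial if $h<3$, so assume $h\ge3$. Put $x$ and the learner's randomness in $\mathcal F_0$, and set $\xi_s=y_sx_{a_s}x_{b_s}-\theta$. After padding with idle steps, the assumptions of Section 3.1 hold.

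Let $Z$ be the symmetric matrix of answers, with zeros at unqueried pairs. Let $\mathsf A$ be the adjacency matrix of the query graph. Then
$$\operatorname{diag}(x)\,Z\,\operatorname{diag}(x)=N+\theta\mathsf A,\qquad\|\mathsf A\|\le k .$$
Set $\tau=1/(16\theta)$, and let $t$ be as in Theorem 1. The definition of $h$ gives
$$\theta\sqrt k\log^{5/2}h\le c^{5/2},\qquad\theta\sqrt h\log^5h\le32\sqrt c,$$
and $h\ge3$ gives $k\theta^2\le c^5$. For small $c$ we get $t+\theta k\le\tau$. Theorem 1 then provides a diagonal $\Lambda\succeq0$ with
$$\pm Z\preceq\tau I+\Lambda,\qquad\mathbb E\operatorname{tr}\Lambda\le2\tau ne^{-h}.\tag{12}$$

Fix a transcript and any such $\Lambda$ satisfying the first part of (12). Put $L=\operatorname{tr}\Lambda/\tau$ and $P=\{a:\Lambda_{aa}>\tau\}$, and let $U$ be the complement of $P$. Then $|P|\le L$ and $\|Z_{UU}\|\le2\tau$.

Let $\beta=\operatorname{artanh}\theta\le2\theta$. Under (1), given $\sigma_P$, the spins in $U$ form an Ising model with interaction matrix $\beta Z_{UU}$ and field $g=\beta Z_{UP}\sigma_P$. The interaction has norm at most $1/4$. By (12),
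$$|v^\top Zw|^2\le v^\top(\tau I+\Lambda)v\cdot w^\top(\tau I+\Lambda)w .$$
Take $v$ to be a unit vector supported on $U$, and $w=\sigma_P$. This gives $|g|^2\le\beta^2\cdot2\tau\cdot2\tau L\le L/16$.

We now use a consequence of the Poincaré inequality of Eldan et al. (2022). If $0\preceq\mathsf J\prec I$, then for every field $g$ the measure proportional to $\exp(\sigma^\top\mathsf J\sigma/2+\langle g,\sigma\rangle)$ has covariance at most $(1-\|\mathsf J\|)^{-1}I$. Adding $I/4$ to the interaction does not change our measure. Its covariance is therefore at most $2I$ for every field.

The mean vanishes at zero field, and its Jacobian with respect to the field is the covariance. So the mean has norm at most $2|g|\le\sqrt L$. Separating the nodes in $P$, the mean on $U$ and the fluctuation on $U$, we obtain
$$\mathbb E\big[|\langle\hat x,x\rangle|\mid\text{transcript}\big]\le L+\sqrt{nL}+\sqrt{2n}.$$
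This holds for every admissible $\Lambda$, and in particular for the random one in (12). Taking expectations gives
$$\mathrm{Adv}_n(k)\le2e^{-h}+\sqrt2\,e^{-h/2}+\sqrt{2/n}.\qquad∎$$
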